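# The Price of the Graphoid Axioms for Testing Conditional Independence on Sampled Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal analysis of observational data starts from a few conditional independences and derives others by the graphoid axioms. The frequencies in a relation obey these axioms, but in a sample they rarely show an exact independence, so a statistical test has to decide. We determine when a valid test can obey the axioms. We consider independent rows over finite domains, and tests that decide each statement from its own columns. Errors are measured in the worst case over distributions whose nonzero probabilities are bounded below. The number of attributes is a sufficiently large constant.

Without a random seed shared between statements, a valid test that obeys the axioms can detect exactly the violations of *embedded multi-valued dependencies*. A test with power above 1% against any other distribution either has size above 99% or breaks an axiom with worst-case probability above 99%, at every sample size $n$. With a shared seed, the optimal sum of these two error probabilities is $\Theta(1/\log n)$. If the attributes are binary and the verdicts must be the independences of an actual binary distribution, it is $\Theta(1/\log\log n)$.

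## 1 Introduction

An analyst who estimates a causal effect from observational data relies on conditional independences (CIs) at every step. They determine which covariates can be dropped, which causal graphs are plausible, and which tables have to be joined. Most of these CIs are deduced from others by the *graphoid axioms* of Dawid [3] and Pearl and Paz [17], on which the reading of independences from graphs also rests [16].

Roy and Salimi [20] brought this reasoning to multi-relational data. They define CI by the frequencies in a relation, and use the axioms to carry CIs from base relations to their join. They point out that frequencies can give the wrong answer when a relation is only a sample, and so they take the initial CIs from domain knowledge. Observing that joins can destroy CIs, they also ask whether a weaker notion would suit causal analysis better. Their candidate is the embedded multi-valued dependency (EMVD), which ignores frequencies [20, Section 6.4].

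### 1.1 Testing Conditional Independence on a Sampled Relation

The weaker notion used in practice is "a test does not reject". Standard tests can contradict the axioms, and there are methods to detect or repair the contradictions [2, 5, 6]. One might hope to design a test that avoids them. It would have four properties:

- it decides "$X$ is independent of $Y$ given $Z$" from the columns $X,Y,Z$ alone;
- it rarely rejects a true statement;
- its verdicts rarely violate the axioms;
- it detects a strong dependence, given enough rows.

The first property matters especially in data integration. It says that attaching further columns to the same units, say by a foreign-key join, does not change earlier verdicts.

### 1.2 Our Contributions

We call the worst-case probability of rejecting a true statement the *size* of a test, and the worst-case probability of violating an axiom its *incoherence*. The lower bounds below concern tests with the first property, on a schema whose width is a large enough constant. All nonzero probabilities are bounded below independently of $n$, so sparse data is not the obstacle.

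**Tests without a shared seed (Theorem 4.1).** Fix $\eta>0$ and a distribution $P$ that satisfies the EMVD, for instance two fair coins that agree 99% of the time. At every sample size, a test whose size and incoherence are both at most $1-\eta$ has power at most $\eta$ against $P$. If the test treats attributes differently by name, power is averaged over the positions of the columns. Conversely, checking the EMVD on the sample obeys the axioms, has exponentially small size, and detects every other distribution. Thus the notion suggested by Roy and Salimi marks the exact limit of these tests.

**Tests with a shared seed (Theorem 5.1).** One random number, shared by all statements, removes the impossibility. We give a test that always obeys the axioms, detects every dependence, and has size $O(1/\log n)$. For any test with constant power against $P$, size plus incoherence is $\Omega(1/\log n)$.

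**Realizable verdicts (Theorem 5.3).** On binary attributes, one may require that the accepted statements be exactly the CIs of some binary distribution. The optimal error is then $\Theta(1/\log\log n)$.

For a fixed dependent $P$ as above, the following numbers of rows are needed for power $1/2$ and total error $\delta$, as $\delta\to0$. The first line is the usual consequence of Hoeffding's inequality.

| Requirement on the verdicts | No shared seed | Shared seed |
|---|---|---|
| none | $O(\log(1/\delta))$ | $O(\log(1/\delta))$ |
| graphoid axioms | impossible | $2^{\Theta(1/\delta)}$ |
| realizable (binary attributes) | impossible | $2^{2^{\Theta(1/\delta)}}$ |

The closest impossibility theorem is that of Shah and Peters [21], who show that a uniformly valid CI test has no power when the conditioning variable is continuous. On fixed finite domains every single statement is easy to test. The obstruction found here lies in the relations between statements.

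**Roadmap.** Section 2 gives background and Section 3 defines the framework. Sections 4 and 5 treat tests without and with a shared seed. Section 6 lists open directions. The proofs and additional related work are in the appendix.

## 2 Background

### 2.1 Conditional Independence and EMVDs

We write $XY$ for the union of two sets of variables. A *statement* $X\perp Y\mid Z$ consists of three disjoint sets, with $X$ and $Y$ nonempty. It is *true* in a distribution $P$ if
$$P(x,y,z)P(z)=P(x,z)P(y,z)\quad\text{for all }x,y,z.$$
We omit $Z$ when it is empty. There are at most $4^k$ statements on $k$ variables.

We say that $P$ *satisfies the EMVD* for the statement [4] if $P(x,z)>0$ and $P(y,z)>0$ imply $P(x,y,z)>0$. This holds whenever the statement is true, and whenever $P$ has full support.

A *sign* is a variable with values $\pm1$. For $0\le\rho<1$, a *$\rho$-pair* is a pair of signs with probabilities $(1+\rho xy)/4$. Both signs are fair, and their product has mean $\rho$.

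### 2.2 Graphoid Axioms

We use only the four axioms that hold in all distributions.

**Definition 2.1 (Semigraphoid [3, 17]).** A set of statements is a *semigraphoid* if it is closed under:

- **Symmetry:** $X\perp Y\mid Z\ \Rightarrow\ Y\perp X\mid Z$.
- **Decomposition:** $X\perp YW\mid Z\ \Rightarrow\ X\perp Y\mid Z$.
- **Weak union:** $X\perp YW\mid Z\ \Rightarrow\ X\perp Y\mid ZW$.
- **Contraction:** $X\perp Y\mid Z$ and $X\perp W\mid ZY\ \Rightarrow\ X\perp YW\mid Z$.

In derivations, an expression with an empty side counts as valid. The true statements of a distribution form a semigraphoid, and so do its EMVDs [16].

We call a set of statements *weakly transitive* if, for single variables $X,Y,W$,
$$X\perp Y\ \text{ and }\ X\perp Y\mid W\quad\Rightarrow\quad X\perp W\ \text{ or }\ Y\perp W.$$
Separation in undirected graphs and d-separation are weakly transitive [16]. So are the true statements of a distribution on signs. Indeed, if $W$ is not constant and $X\perp Y\mid W$ is true, then $P(x,y)-P(x)P(y)$ is a positive multiple of
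$$\big(P(x\mid W{=}1)-P(x\mid W{=}{-1})\big)\big(P(y\mid W{=}1)-P(y\mid W{=}{-1})\big).$$

### 2.3 Two Standard Tools

Conditional mutual information $I(X;Y\mid Z)$ is nonnegative and symmetric in $X,Y$. It vanishes exactly on true statements, and it obeys the chain rule
$$I(X;YW\mid Z)=I(X;Y\mid Z)+I(X;W\mid ZY).\tag{1}$$

**Theorem 2.2 (Łojasiewicz inequality [1, Corollary 2.6.7]).** Let $f,g$ be continuous semialgebraic functions on a compact semialgebraic set, such that $g$ vanishes wherever $f$ does. Then $|g|^N\le C|f|$ for some constant $C$ and integer $N\ge1$.

## 3 A Formal Framework for Testing on Sampled Relations

The schema has $m$ attributes, each with a finite domain $D\supseteq\{-1,1\}$. The relation consists of $n$ independent rows drawn from a distribution on $D^m$. Let $\mathcal P_{m,\varepsilon}$ be the set of distributions on $D^m$ in which every tuple has probability $0$ or at least $\varepsilon$.

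**Definition 3.1 (Test).** A *test* accepts or rejects each statement $X\perp Y\mid Z$, using only the columns $XYZ$ and random coins independent of the data. It is *unseeded* if different statements use independent coins. A *seeded* test may also read one random seed common to all statements. Fixing the seed gives an unseeded test.

Deterministic tests are unseeded, as are Monte Carlo permutation tests with fresh coins. A test may depend arbitrarily on $n$, $m$, $\varepsilon$, the attribute names and the order of the rows.

Let $Q$ be a distribution of at most $m$ variables with values in $D$. A *placement* of $Q$ assigns its variables to distinct attributes, and fills the other attributes with independent fair signs.

**Definition 3.2 (Size, incoherence, power).** Fix a test and a family of distributions on $D^m$.

- The *size* $\alpha$ is the supremum, over distributions in the family and statements true in them, of the probability that the statement is rejected.
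- The *incoherence* $\gamma$ is the supremum, over the family, of the probability that the accepted statements do not form a semigraphoid.
- The *power* against a distribution $P$ of variables $XYZ$ is the probability that $X\perp Y\mid Z$ is rejected under a uniformly random placement of $P$.

The size concerns one statement at a time, so no control of multiple comparisons is assumed. For a test that ignores attribute names, this definition of power is the usual one.

**Example 3.3.** Accept a statement when its empirical mutual information $\hat I$ is at most a threshold $\tau$. By (1), this test obeys symmetry, decomposition and weak union. Contraction fails when both premises have $\hat I=0.9\tau$. The question is whether some other acceptance region avoids such failures.

## 4 Tests without a Shared Seed

The main result of this section identifies the dependences that an unseeded test can detect while remaining valid and obeying the axioms.

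**Theorem 4.1.** Let $P$ be a distribution of variables $XYZ$ with values in $D$.

(a) Suppose $P$ satisfies the EMVD for $X\perp Y\mid Z$, and let $0<\eta<1$. For every sufficiently large $m$ there is $\varepsilon>0$ such that the following holds for all $n$. Every unseeded test with
$$\alpha\le1-\eta\quad\text{and}\quad\gamma\le1-\eta\quad\text{on }\mathcal P_{m,\varepsilon}$$
has power at most $\eta$ against $P$. If $D=\{-1,1\}$ and $P$ has full support, the two bounds are needed only on the members of $\mathcal P_{m,\varepsilon}$ with full support.

(b) There is a deterministic test with $\gamma=0$ and $\alpha\le\varepsilon^{-1}e^{-\varepsilon n}$ on every $\mathcal P_{m,\varepsilon}$, whose power tends to 1 against every $P$ that violates the EMVD.

The idea of (a) is as follows. A valid test must accept a $\rho$-pair with $\rho\le1/n$, since it cannot tell such a pair from an independent one. The axioms then force it to accept a somewhat larger $\rho$, and eventually $P$. Two difficulties arise. The number of steps grows with $n$, so errors must not accumulate. Also, the permitted errors are close to 1. The lemmas below deal with these in turn, and are proved in Appendix A.

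### 4.1 Amplifying a Dependence with the Axioms

**Definition 4.2 (Gadget).** A *gadget with input $\rho$* is a distribution on disjoint sets $A=A_1\cdots A_h$, $B=B_1\cdots B_h$, $U,X,Y,Z$, where $U$ and $Z$ may be empty, such that:

1. the pairs $(A_i,B_i)$ are independent $\rho$-pairs;
2. the statements $XUZ\perp B\mid A$, $\ X\perp U\mid Z$ and $X\perp Y\mid ZUB$ are true;
3. every possible value of $AB$ occurs together with every possible value of $XYZ$.

Its *output* is the distribution of $XYZ$.

**Lemma 4.3.** If a semigraphoid contains the true statements of a gadget and all statements $A_i\perp B_i$, then it contains $X\perp Y\mid Z$.

**Lemma 4.4.** Let $0<\kappa<1$ and $0\le\rho<1$.

(a) *Majority.* There is a gadget on 11 signs with input $\rho$ whose output is an $f_\kappa(\rho)$-pair, where $f_\kappa(\rho)=\kappa^2\rho\,(3-\kappa^2\rho^2)/2$.

(b) *Copy.* There is a gadget on 4 signs with input $\rho$ whose output is a $\kappa^2\rho$-pair.

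(c) *Target.* If $P$ satisfies the EMVD, there is a gadget with some input $\rho_*\in(0,1)$ and output $P$.

In (a) and (b), all probabilities are bounded below when $\kappa$ is fixed and $\rho$ is bounded away from 1.

The majority gadget adapts Maurer's repetition protocol for secret key agreement [13].

### 4.2 From One Step to Many

We first remove the dependence of a test on attribute names. The *scrambled version* of an unseeded test applies to any finite set of variables with values in $D$. Each variable independently draws one of the $m$ attributes, uniformly, as its *label*. If the variables of a statement have distinct labels, the original test is run on their columns under those labels, with fresh coins. Otherwise the statement is accepted.

**Observation 4.5.** A scrambled test has the following properties.

(i) The joint law of its verdicts within a set of variables depends only on the distribution of those variables.

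(ii) Its verdicts within disjoint sets of variables are independent given the sample. They are independent outright if the sets are independent.

(iii) On a distribution $Q$ of $k$ variables, all labels are distinct with probability at least $1-k^2/m$. Given this event, the verdicts are those of the original test under a random placement of $Q$.

A scrambled test *fails* on a sample from $Q$ if it rejects some statement true in $Q$, or if its accepted statements are not a semigraphoid. Let $r(\rho)$ be the probability that it rejects the independence of a $\rho$-pair.

**Lemma 4.6.** Consider a gadget with input $\rho$ and $h$ pairs, whose nonzero probabilities are at least $\lambda$, where $0<\lambda\le1/2$. Suppose a scrambled test fails on it with probability at most $\delta$, and $r(\rho)\le1/2$. Then the test rejects $X\perp Y\mid Z$ with probability at most $2^h\delta^\lambda$.

The bound does not involve $r(\rho)$, so every step resets the error. The proof uses reverse hypercontractivity [15]. Iterating gives the next lemma.

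**Lemma 4.7.** Let $P$ satisfy the EMVD and let $\eta>0$. There are positive constants $k,\lambda,\delta,C$ such that for every $n$ there is a family $\mathcal G_n$ of at most $C\log(2n)$ distributions with these properties.

- Each member has at most $k$ variables, and nonzero probabilities at least $\lambda$.
- A scrambled test that fails with probability at most $\delta$ on each member rejects $X\perp Y\mid Z$ under $P$ with probability at most $\eta$.

If $P$ is a distribution on signs with full support, so is every member.

### 4.3 From Small Errors to Errors Close to One

Write $Q^{\otimes N}$ for $N$ independent copies of $Q$ on disjoint variables.

**Lemma 4.8.** For all $k$ and all $\eta,\delta\in(0,1)$ there is $N$ such that the following holds for every $n$ and every distribution $Q$ of at most $k$ variables. If a scrambled test has size and incoherence at most $1-\eta$ on $Q^{\otimes N}$, then it fails on $Q$ with probability at most $\delta$.

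Theorem 4.1(a) follows from Lemmas 4.7 and 4.8. The resulting $m$ is very large, and we have not optimized it. A weaker conclusion needs few attributes. If the test ignores attribute names and $P$ is a $\rho$-pair, then scrambling and the target gadget are unnecessary. The proof of Lemma 4.7 then bounds $\alpha+\gamma$ below by a positive constant on 11 binary attributes, for every $n$ and every such test with power above $\eta$.

### 4.4 Application to Observational Studies

A covariate $W$ can be left out of the adjustment if it is independent of the treatment $T$ given the remaining covariates [18]. Roy and Salimi use rules of this kind to shrink covariate sets and avoid joins [20, Section 4.3].

Let $W$ be a fair sign, and let $T$ and the outcome $Y$ each equal $W$ with probability 0.9, independently. The treatment has no effect, but the unadjusted difference in $\Pr[Y=1]$ is 0.64. The pair $(T,W)$ is a 0.8-pair. On a wide enough schema, an unseeded test with size and incoherence at most 0.99 therefore accepts $T\perp W$ with probability at least 0.99, averaged over placements. It approves dropping the confounder, however many rows it sees.

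## 5 Using a Shared Seed

### 5.1 The Optimal Rate for the Graphoid Axioms

An unseeded test with power has to fail at one of about $\log n$ scales of dependence. A seed can choose that scale at random, and the next theorem shows that it can do essentially no more.

**Theorem 5.1.**

(a) Let $P$ satisfy the EMVD and let $0<\eta<1$. For every sufficiently large $m$ there are $\varepsilon,c>0$ such that, for all $n\ge16$, every seeded test with power at least $\eta$ against $P$ has
$$\alpha+\gamma\ge c/\log n\quad\text{on }\mathcal P_{m,\varepsilon}.$$

(b) For fixed $m$ and $D$, there is a seeded test with $\gamma=0$ and $\alpha=O(1/\log n)$ over all distributions on $D^m$, whose power tends to 1 against every $P$ in which the statement is false.

The test in (b) is a modification of Example 3.3. Call a set of attributes *$\tau$-clean* if no statement within it has $\hat I\in(\tau,2\tau]$. The *gap test* with threshold $\tau$ accepts $X\perp Y\mid Z$ when
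$$\hat I(X;Y\mid Z)\le\tau\quad\text{and}\quad XYZ\text{ is }\tau\text{-clean}.$$

**Proposition 5.2.** The statements accepted by a gap test always form a semigraphoid. Under each of the following choices of $\tau$, its power tends to 1 against every $P$ in which the statement is false.

(i) If $\tau=n^{-u}$, with a seed $u$ uniform on $[1/4,1/2]$, then $\alpha\le |D|^m/\sqrt n+4^{m+1}/\log_2n$.

(ii) If $\tau=n^{-1/2}$, then under each fixed distribution all verdicts are correct with probability tending to 1.

(iii) If $\tau$ is the least number $2^jn^{-1/2}$, with $j\ge0$ an integer, for which the whole schema is $\tau$-clean, then $\alpha\le|D|^m/\sqrt n$.

These choices show that three hypotheses of Theorem 4.1 are necessary. Choice (i) uses a seed. Choice (ii) is valid only pointwise. Choice (iii) reads columns outside the statement, so it is not a test in the sense of Definition 3.1.

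### 5.2 The Optimal Rate for Realizable Verdicts

A semigraphoid need not be the set of CIs of any distribution [22]. Let $D=\{-1,1\}$, and call a set of statements *realizable* if it is the set of true statements of some distribution on $D^m$. Define $\gamma^{\mathrm{real}}$ like $\gamma$, with "realizable" in place of "semigraphoid".

**Theorem 5.3.** Let $D=\{-1,1\}$.

(a) Let $P$ satisfy the EMVD and let $0<\eta<1$. For every sufficiently large $m$ there are $\varepsilon,c>0$ such that, for all $n\ge16$, every seeded test with power at least $\eta$ against $P$ has
$$\alpha+\gamma^{\mathrm{real}}\ge c/\log\log n\quad\text{on }\mathcal P_{m,\varepsilon}.$$

(b) For fixed $m$, there is a seeded test with $\alpha+\gamma^{\mathrm{real}}=O(1/\log\log n)$ over all distributions on $D^m$, whose power tends to 1 against every $P$ in which the statement is false.

Weak transitivity turns the acceptance of a $\rho^2$-pair into the acceptance of a $\rho$-pair. This leaves only about $\log\log n$ scales.

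**Lemma 5.4.** Suppose that violating weak transitivity also counts as failing. Then Lemma 4.7 holds for $n\ge16$ with $|\mathcal G_n|\le C\log\log n$.

If $P$ is a $\rho$-pair, the target gadget can be omitted, and the family consists of Markov chains on at most four signs. The bound in Theorem 5.3(a) therefore also applies to a test that only aims, on placements of such chains, to return verdicts with a perfect map by an undirected graph or a DAG.

## 6 More Research Directions

### 6.1 Dependence on the Schema

Our rates are optimal in $n$ for a fixed, sufficiently large schema. Their dependence on $m$ is open. We also do not know the least number of attributes on which unseeded tests must have constant error.

### 6.2 Other Sampling Models

We assumed independent rows. The rows of a many-to-many join are dependent, and the upper bounds would need a concentration inequality suited to that case. The corresponding rates for tests that need only be valid on Gaussian data are also not determined here.

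### 6.3 Conclusions

On a wide enough schema, a uniformly valid test that reads only the columns in question and shares no seed can obey the graphoid axioms only by missing every dependence that the EMVD misses. A shared seed makes all dependences detectable. The number of rows is then exponential in the inverse error, and doubly exponential for realizable verdicts on binary attributes.

## Appendix A: Proofs from Section 4

We use the symmetry axiom without mention.

### A.1 Proof of Lemma 4.3

Let $W_i$ consist of all pairs other than $(A_i,B_i)$. The statement $A_iB_i\perp W_i$ is true, and weak union gives $A_i\perp W_i\mid B_i$. Contraction with $A_i\perp B_i$ gives $A_i\perp B_iW_i$. By decomposition and weak union, $A_i\perp B\mid A_1\cdots A_{i-1}$. Contracting over $i=1,\dots,h$ gives $A\perp B$. Then
$$
\begin{aligned}
&B\perp AXUZ &&\text{(contraction with } XUZ\perp B\mid A)\\
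\Rightarrow\ &X\perp B\mid ZU &&\text{(decomposition, weak union)}\\
\Rightarrow\ &X\perp UB\mid Z &&\text{(contraction with } X\perp U\mid Z)\\
\Rightarrow\ &X\perp UBY\mid Z &&\text{(contraction with } X\perp Y\mid ZUB)\\
\Rightarrow\ &X\perp Y\mid Z &&\text{(decomposition).}\qquad\square
\end{aligned}
$$

### A.2 Proof of Lemma 4.4

Each $N_i$ below is a fresh independent sign. The $N_i$ are not variables of the gadget.

**(a)** Take $h=3$ and $Z=\emptyset$. Let $X$ be a fair sign independent of $AB$, and let $N_0,\dots,N_3$ have mean $\kappa$. Put
$$U_i=XA_iN_i\quad(i=1,2,3),\qquad Y=N_0\cdot\operatorname{maj}(U_1B_1,U_2B_2,U_3B_3).$$
The variables $XU$ are generated from $A$ and fresh randomness, and $Y$ from $UB$ and fresh randomness. Since $A$ is uniform, $U$ is uniform given $X$. This proves condition 2 of Definition 4.2. Every tuple has probability at least $\frac12\big(\frac{1-\rho}4\big)^3\big(\frac{1-\kappa}2\big)^4$, which gives condition 3.

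The signs $E_i=A_iB_iN_i$ have mean $\kappa\rho$, and $X,E_1,E_2,E_3$ are independent. We have $Y=XN_0\operatorname{maj}(E_1,E_2,E_3)$ and
$$\operatorname{maj}(E_1,E_2,E_3)=\tfrac12(E_1+E_2+E_3-E_1E_2E_3).$$
Hence $Y$ is fair and $\mathbb E[XY]=f_\kappa(\rho)$.

**(b)** Take $h=1$ and $U=Z=\emptyset$. Put $X=A_1N_1$ and $Y=B_1N_2$, where $N_1,N_2$ have mean $\kappa$. Then $X,A_1,B_1,Y$ is a Markov chain, which gives condition 2, and $(X,Y)$ is a $\kappa^2\rho$-pair. Every tuple has probability at least $\frac{1-\rho}4\big(\frac{1-\kappa}2\big)^2$.

**(c)** Choose an injective code $e$ from the values of $X$ into $\{-1,1\}^h$. For each possible $z$, define a stochastic matrix $M_z$ as follows. Its rows are indexed by $\{-1,1\}^h$, and its columns by the values $y$ with $P(y,z)>0$. Row $e(x)$ is $P(\cdot\mid x,z)$ whenever $P(x,z)>0$, and all other rows are uniform. By the EMVD, every entry of $M_z$ is positive.

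Let $\Lambda_t$ be the transition matrix that multiplies the $h$ coordinates by independent signs of mean $t$. It tends to the identity as $t\to1$. So there is $\rho_*\in(0,1)$ such that, with $t=\rho_*^2$, all the matrices $L_z=\Lambda_t^{-1}M_z$ have positive entries. Their rows sum to 1, because $\Lambda_t$ fixes the all-ones vector.

Take $h$ independent $\rho_*$-pairs, and draw $XZ$ from $P$ independently of them. Put $U_i=e_i(X)A_iN_i$, where $N_i$ has mean $\rho_*$. Draw $Y$ from row $(U_1B_1,\dots,U_hB_h)$ of $L_Z$.

Given $X=x$ and $Z=z$, this row index has law $\Lambda_t(e(x),\cdot)$. Hence $Y$ has law $(\Lambda_tL_z)(e(x),\cdot)=P(\cdot\mid x,z)$, and the output is $P$. Condition 2 holds as in (a), since $U$ is uniform given $XZ$. Every value of the signs $ABU$ occurs with every tuple in the support of $P$, which gives condition 3. $\square$

### A.3 Proof of Lemma 4.6

We need a form of reverse hypercontractivity. Stronger forms are known [15], and we include a short proof of this one.

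**Lemma A.1.** Let $(V,W)$ take every value in a finite product set with probability at least $\lambda$, where $0<\lambda\le1/2$. Put $q=1/\lambda$. For $n$ independent copies of $(V,W)$ and nonnegative functions $f=f(V_1,\dots,V_n)$ and $g=g(W_1,\dots,W_n)$,
$$\mathbb E[(fg)^q]\ge(\mathbb Ef\cdot\mathbb Eg)^q.$$

*Proof.* Let $n=1$. The claim is trivial if $\mathbb Ef\cdot\mathbb Eg=0$, so we may scale to $\mathbb Ef=\mathbb Eg=1$. Put $a=\max f-1\ge0$ and $b=\max g-1\ge0$. Expanding $\mathbb E[(1+a-f)(1+b-g)]\ge0$ gives $\mathbb E[fg]-1\ge-ab$.

The function $s^q-1-q(s-1)$ is nonnegative for $s\ge0$. Since $q\ge2$, it is at least $q(q-1)(s-1)^2/2$ for $s\ge1$. With probability at least $\lambda$ both $f$ and $g$ attain their maxima. In that case $fg\ge1$ and $(fg-1)^2\ge(a+b)^2\ge4ab$. Therefore
$$\mathbb E[(fg)^q]-1\ \ge\ -q\,ab+2\lambda q(q-1)\,ab\ =\ (q-2)\,ab\ \ge\ 0.$$

For $n>1$, fix the first $n-1$ copies and apply the case $n=1$ to the last. This gives $\mathbb E[(fg)^q]\ge\mathbb E[(\bar f\bar g)^q]$, where $\bar f$ and $\bar g$ are the averages over the last copy. Induction finishes the proof. $\square$

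Now take $V=AB$ and $W=XYZ$ in the gadget. Lemma A.1 applies by condition 3. Let $f$ be the probability, given the columns $AB$, that all statements $A_i\perp B_i$ are accepted. Let $g$ be the probability, given the columns $XYZ$, that $X\perp Y\mid Z$ is rejected.

By Observation 4.5, $\mathbb Ef=(1-r(\rho))^h\ge2^{-h}$, and both events occur with probability $\mathbb E[fg]$. When both occur the test fails, by Lemma 4.3. As $0\le fg\le1$,
$$\delta\ \ge\ \mathbb E[fg]\ \ge\ \mathbb E[(fg)^{1/\lambda}]\ \ge\ (2^{-h}\,\mathbb Eg)^{1/\lambda}.$$
Hence $\mathbb Eg\le2^h\delta^\lambda$. $\square$

### A.4 Proof of Lemma 4.7

Take the target gadget for $P$, with input $\rho_*$. Choose $\kappa<1$ such that $\theta=\kappa^2(3-\rho_*^2)/2>1$. Then $f_\kappa(t)\ge\theta t$ on $[0,\rho_*]$.

Put $\rho_0=\rho_*$. Since $f_\kappa$ is continuous and $f_\kappa(0)=0$, we can choose $\rho_{j+1}\in(0,\rho_j/\theta]$ with $f_\kappa(\rho_{j+1})=\rho_j$. Let $J$ be the first index with $\rho_J\le1/n$. Then $J=O(\log(2n))$.

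The family $\mathcal G_n$ consists of a 0-pair, the target gadget, and the majority gadgets with inputs $\rho_1,\dots,\rho_J$. All inputs are at most $\rho_*$. So by Lemma 4.4 there are $k$ and $\lambda\le1/2$, independent of $n$, with the first property. The claim about full support follows from the constructions in A.2. Choose $\delta\le1/8$ such that
$$2^k\delta^\lambda\le\min(\eta,1/8).\tag{2}$$

Suppose the test fails with probability at most $\delta$ on each member. Then $r(0)\le\delta$. Every sample is at most $(1+\rho_J)^n<3$ times as likely under a $\rho_J$-pair as under a 0-pair. Hence
$$r(\rho_J)\le3\delta\le1/2.\tag{3}$$
By Lemma 4.6 and (2), $r(\rho_{j+1})\le1/2$ implies $r(\rho_j)\le1/8$. Thus $r(\rho_*)\le1/2$. Applying Lemma 4.6 to the target gadget bounds the rejection probability under $P$ by $\eta$. $\square$

### A.5 Proof of Lemma 4.8

Put $c=\ln(2/\eta)$. Choose an integer $L\ge\max\big(4c/\eta,\ (4^k+1)c/\delta\big)$, and let $N=L^4$. We use the following fact three times:
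$$(1-p)^\ell\ge\eta/2\quad\Rightarrow\quad p\le c/\ell.\tag{4}$$
All independence claims below come from Observation 4.5.

**(I) Violations of the axioms.** Split the $N$ copies into $L$ groups of $L^3$. With probability at least $\eta$ no axiom is violated at all, and hence none is violated within a group. The groups are independent. By (4), an axiom is violated within $L^3$ given copies with probability at most $c/L$. The same bound then holds for fewer copies.

**(II) Unconditional statements.** Let $X\perp Y$ be true in $Q^{\otimes L}$. Split $L^3$ copies into $L^2$ groups of $L$, and let $X_i\perp Y_i$ be the corresponding statement in group $i$. The statement $\bigcup_iX_i\perp\bigcup_iY_i$ is true. With probability at least $\eta-c/L\ge\eta/2$, it is accepted and the axioms hold on these copies. Decomposition then gives every $X_i\perp Y_i$. These $L^2$ verdicts are independent, so by (4), $X\perp Y$ is rejected with probability at most $c/L^2$.

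**(III) Conditional statements.** Let $X\perp Y\mid Z$ be true in $Q$. Take $L$ copies of $Q$, on sets of variables $V_1,\dots,V_L$. A subscript $-i$ denotes the union over all copies except the $i$-th. Consider three events:

- the true statement $\bigcup_iX_i\perp\bigcup_iY_i\mid\bigcup_iZ_i$ is accepted;
- all $L$ statements $V_i\perp V_{-i}$ are accepted;
- the axioms hold on these copies.

By (I) and (II), all three occur with probability at least $\eta-L\cdot c/L^2-c/L\ge\eta/2$. In that case the first event gives $X_i\perp Y_i\mid Z_iZ_{-i}$ by decomposition. The second gives $X_i\perp Z_{-i}\mid Z_i$ by decomposition and weak union. Contraction and decomposition give $X_i\perp Y_i\mid Z_i$ for every $i$. These $L$ verdicts are independent, so by (4) each is a rejection with probability at most $c/L$.

A union bound over the true statements of $Q$, together with (I), bounds the failure probability by $(4^k+1)c/L\le\delta$. $\square$

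### A.6 Proof of Theorem 4.1

**(a)** Take $k,\lambda,\delta$ from Lemma 4.7 for $P$ and $\eta/2$. Take $N$ from Lemma 4.8 for $k$, $\eta/2$ and $\delta$. Let $m\ge2(kN)^2/\eta$ and $\varepsilon=\lambda^N2^{-m}$. None of these depends on $n$.

For $Q\in\mathcal G_n$, every placement of $Q^{\otimes N}$ lies in $\mathcal P_{m,\varepsilon}$. It has full support if $D=\{-1,1\}$ and $P$ has full support. By Observation 4.5(iii), the scrambled test has size and incoherence at most $1-\eta/2$ on $Q^{\otimes N}$. By Lemma 4.8 it fails on $Q$ with probability at most $\delta$. By Lemma 4.7 it rejects under $P$ with probability at most $\eta/2$. Using Observation 4.5(iii) again, the power of the original test is at most $\eta/2+k^2/m\le\eta$.

**(b)** Accept a statement when the empirical distribution satisfies its EMVD. The accepted statements always form a semigraphoid. Under a member of $\mathcal P_{m,\varepsilon}$, the sample misses some possible tuple with probability at most $\varepsilon^{-1}(1-\varepsilon)^n$. Otherwise its support is the true support, and every true statement is accepted. If $P$ violates the EMVD, the test rejects as soon as the sample contains the support of $P$, and the probability of this tends to 1. $\square$

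## Appendix B: Proofs from Section 5

### B.1 Proof of Theorem 5.1(a)

Take $k,\lambda,\delta$ and $\mathcal G_n$ from Lemma 4.7 for $P$ and $\eta/4$. Let $m$ satisfy $k^2/m\le\min(\delta/2,\eta/4)$, and put $\varepsilon=\lambda2^{-m}$.

Fix a value $\omega$ of the seed and a member $Q$ of $\mathcal G_n$. Let $\varphi_\omega(Q)$ be the probability that the test fails on the variables of $Q$ under a random placement. A union bound gives $\mathbb E_\omega\varphi_\omega(Q)\le4^k\alpha+\gamma$.

Call $\omega$ *good* if $\varphi_\omega(Q)\le\delta/2$ for all $Q\in\mathcal G_n$. For a good $\omega$, the scrambled version of the resulting unseeded test fails with probability at most $\delta$ on each $Q$. By Lemma 4.7, the power given $\omega$ is at most $\eta/4+k^2/m\le\eta/2$.

The overall power is at least $\eta$, so the seed is not good with probability at least $\eta/2$. Markov's inequality gives
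$$\frac\eta2\ \le\ |\mathcal G_n|\cdot\frac{2(4^k\alpha+\gamma)}{\delta},\qquad\text{so}\qquad\alpha+\gamma\ \ge\ \frac{\eta\,\delta}{4^{k+1}\,|\mathcal G_n|}.$$
Finally, $|\mathcal G_n|=O(\log n)$. $\square$

### B.2 Proof of Proposition 5.2 and Theorem 5.1(b)

Subsets of clean sets are clean. With (1), this gives symmetry, decomposition and weak union. For contraction, suppose $X\perp Y\mid Z$ and $X\perp W\mid ZY$ are accepted. The second statement shows that $XYWZ$ is clean. By (1), $\hat I(X;YW\mid Z)\le2\tau$, and cleanness improves this to $\hat I(X;YW\mid Z)\le\tau$.

Let $X\perp Y\mid Z$ be true in $Q$, and let $\hat Q$ be the empirical distribution. Relative entropy decomposes as
$$\mathrm{KL}(\hat Q_{XYZ}\|Q_{XYZ})=\hat I(X;Y\mid Z)+\mathrm{KL}(\hat Q_{XZ}\|Q_{XZ})+\sum_z\hat Q(z)\,\mathrm{KL}(\hat Q_{Y|z}\|Q_{Y|z}).$$
With natural logarithms, the left side is at most the $\chi^2$ divergence, whose expectation is at most $|D|^m/n$. Hence
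$$\Pr\big[\hat I(X;Y\mid Z)>n^{-1/2}\big]\le|D|^m/\sqrt n.\tag{5}$$

For (i), fix the sample. A given value of $\hat I$ lies in $(\tau,2\tau]$ only when $u$ lies in an interval of length $1/\log_2n$. This has probability at most $4/\log_2n$. A union bound over the statements, together with (5), gives the stated size.

For a false statement, $\hat I$ converges to a positive constant. With (5), this shows in case (ii) that, with probability tending to 1, the schema is clean and all verdicts are correct.

For (iii), the intervals $(\tau,2\tau]$ for $0\le j\le4^m$ are disjoint, so one of them contains no value of $\hat I$. The size bound is then (5).

In all three cases $\tau$ is bounded by a deterministic sequence tending to 0, so the power tends to 1. Case (i) is Theorem 5.1(b). $\square$

### B.3 Proof of Lemma 5.4 and Theorem 5.3(a)

Let $H_\rho$ be the distribution of a fair sign $W$ together with $X=WN_1$ and $Y=WN_2$, where $N_1,N_2$ are fresh signs of mean $\rho$. Then $X\perp Y\mid W$ is true. The pairs $(X,W)$ and $(Y,W)$ are $\rho$-pairs, and $(X,Y)$ is a $\rho^2$-pair.

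Condition on the column and the label of $W$. The verdicts on $X\perp W$ and $Y\perp W$ are then independent and identically distributed. By Jensen's inequality, both are rejections with probability at least $r(\rho)^2$. When both are rejections, either $X\perp Y$ is rejected or the test fails. So if the test fails on $H_\rho$ with probability at most $\delta$, then
$$r(\rho)^2\le r(\rho^2)+\delta.\tag{6}$$

Take the target gadget for $P$, with input $\rho_*$. Choose $\kappa<1$ with $\kappa^2>\rho_*$, and put
$$\rho_j=\kappa^2(\rho_*/\kappa^2)^{2^j}.$$
Then $\rho_0=\rho_*$ and $\kappa^2\rho_{j+1}=\rho_j^2$. The first index $J$ with $\rho_J\le1/n$ is $O(\log\log n)$.

Let $\mathcal G_n$ consist of a 0-pair, the target gadget, and, for each $j<J$, the distribution $H_{\rho_j}$ and the copy gadget with input $\rho_{j+1}$. Since every $\rho_j$ is at most $\rho_*$, suitable $k$ and $\lambda$ exist independently of $n$. Choose $\delta\le1/8$ satisfying (2).

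Suppose the test fails with probability at most $\delta$ on each member. As in (3), $r(\rho_J)\le1/2$. If $r(\rho_{j+1})\le1/2$, then Lemma 4.6 for the copy gadget gives $r(\rho_j^2)\le1/8$, and (6) gives $r(\rho_j)\le1/2$. So $r(\rho_*)\le1/2$, and Lemma 4.6 for the target gadget completes the proof of Lemma 5.4.

A realizable set of statements is a weakly transitive semigraphoid (Section 2.2). The argument of B.1 therefore applies with $\gamma^{\mathrm{real}}$ in place of $\gamma$ and with this smaller family. This proves Theorem 5.3(a). $\square$

### B.4 Proof of Theorem 5.3(b)

For a statement $\sigma=(X\perp Y\mid Z)$ and a distribution $Q$ on $D^m$, put
$$d_\sigma(Q)=\max_{x,y,z}\big|Q(x,y,z)Q(z)-Q(x,z)Q(y,z)\big|.$$
This function is semialgebraic and 4-Lipschitz for the $\ell_1$ distance. It depends only on the marginal on $XYZ$, and it vanishes exactly when $\sigma$ is true.

Let $n$ be large and put $\ell=\ln\ln(n^{1/4})$. The seed $u$ is uniform on $[\ell/2,\ell]$, and $\tau=\exp(-e^u)$. Thus $n^{-1/4}\le\tau\le\exp(-e^{\ell/2})$, and the upper bound tends to 0. The test accepts $\sigma$ when $d_\sigma(\hat Q)\le\tau$, where $\hat Q$ is the empirical distribution.

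Since $\mathbb E\|\hat Q-Q\|_1\le\sqrt{2^m/n}$, Markov's inequality gives $\alpha=O(n^{-1/4})$. The power tends to 1 by the law of large numbers.

It remains to bound $\gamma^{\mathrm{real}}$. For a set $\Sigma$ of statements, let $V_\Sigma$ be the set of distributions on $D^m$ in which all of $\Sigma$ is true. It is compact and semialgebraic, and it contains the uniform distribution. Apply Theorem 2.2 on the probability simplex, with $f=\sum_{\sigma\in\Sigma}d_\sigma$ and with $g$ the $\ell_1$ distance to $V_\Sigma$. There are finitely many $\Sigma$, so there are $C$ and $N$, depending only on $m$, with the following property. If $\Sigma$ is the set of accepted statements, then some $Q'\in V_\Sigma$ satisfies
$$\|\hat Q-Q'\|_1\le(C\tau)^{1/N}.$$

For large $n$, every statement $\sigma$ true in $Q'$ therefore has
$$d_\sigma(\hat Q)\le4(C\tau)^{1/N}\le\tau^{1/(2N)}.$$
If no value $d_\sigma(\hat Q)$ lies in $(\tau,\tau^{1/(2N)}]$, then every statement true in $Q'$ is accepted. In that case $\Sigma$ is exactly the set of true statements of $Q'$.

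Fix the sample. A number $d\in(0,1)$ lies in $(\tau,\tau^{1/(2N)}]$ only if
$$\ln\ln(1/d)<u\le\ln\ln(1/d)+\ln(2N).$$
This has probability at most $2\ln(2N)/\ell$. A union bound over the statements gives $\gamma^{\mathrm{real}}=O(1/\log\log n)$. $\square$

## Appendix C: Additional Related Work

**Contradictory test results.** Bromberg and Margaritis [2] use the graphoid axioms to overrule unreliable verdicts, and Hyttinen et al. [9] resolve conflicts by global optimization. Faller and Janzing [5] study which additional tests can expose or correct errors. Faltenbacher et al. [6] classify the contradictions that arise in causal discovery. One of their cases is a set of verdicts that no distribution represents. These works start from a given test, and the repair methods combine verdicts on different sets of columns. Our lower bounds cover every test in the sense of Definition 3.1.

**Hardness of testing.** Shah and Peters [21] prove their theorem for uniformly valid tests with continuous conditioning variables, and Sutherland [23] treats pointwise validity. Robins et al. [19] and Uhler et al. [24] show how weak dependences obstruct uniformly correct causal discovery. We do not ask a test to recognize weak dependences. We ask only for power against one fixed distribution, which may be strongly dependent.

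**Logically consistent multiple testing.** Gabriel [7] introduced coherence and consonance for simultaneous tests. Izbicki and Esteves [11] show that full logical consistency over a rich algebra of hypotheses essentially reduces testing to point estimation. Our requirement involves only the four axioms, and Proposition 5.2 shows that useful procedures can meet it.

**Approximate and generalized independence.** Kenig and Suciu [12] study when an exact implication between CIs extends to an inequality between their errors. In that setting the tolerance may grow along a derivation, whereas a test must give one verdict per statement. Hannula [8] proves the axioms for CI over a class of semirings that includes both probabilities and EMVDs. Those notions are exact and do not model sampling.

**Sources of the techniques.** Masking a value by correlated signs and decoding a repetition code comes from Maurer [13]. Mossel [14] used reverse hypercontractivity to bound from below the probability that separately made decisions are inconsistent, in his quantitative Arrow theorem. Random thresholds with a shared seed are a basic tool for replicable algorithms [10].
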